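\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bk}{\mathbf k}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Finite $n$ Comparison of Gaussian Ensembles with Different $\beta$: A Bounded Coupling of Finitely Many Eigenvalue Counts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{small}
We compare two Gaussian ensembles of finite size with arbitrary Dyson indices $\beta,\beta'>0$. In each, multiply the eigenvalues by $(\beta/2)^{1/4}$ and give every eigenvalue the mass $\sqrt{\beta/2}$. Suppose the total masses differ by at most one. We prove that, for any $r$ prescribed levels, the ensembles can be coupled so that their masses above these levels differ almost surely by at most a constant depending only on $\beta$, $\beta'$ and $r$. The coupling depends on the levels, but the constant depends neither on them nor on the matrix sizes. Thus for every $\beta$ the finite-dimensional distributions of the counting function are, up to a bounded error, those of the GUE, in the bulk, at the edge and arbitrarily far into the tails. The same follows for the Airy$_\beta$ and Sine$_\beta$ processes. We also determine, up to a bounded shift of the index, when an eigenvalue of one rescaled ensemble is stochastically smaller than an eigenvalue of the other.
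\end{small}

\section{Introduction}

Eigenvalue distributions are used at finite matrix size, and often in their tails. For the Gaussian Unitary Ensemble (GUE) they are given by Fredholm determinants. It is therefore useful to have finite $n$ statements that reduce other ensembles to the GUE. Tracy and Widom \cite{TW} expressed the largest eigenvalue distributions of the orthogonal and symplectic ensembles through the resolvent of the GUE kernel. Choup \cite{Choup} pursued the idea that all three ensembles are governed at finite $n$ by the same GUE functions, and Bornemann \cite{Bor} used relations between the three ensembles to study their edge expansions. These reductions rest on Pfaffian identities for $\beta=1,4$. We ask how much of the reduction to the GUE survives for general $\beta$.

The Gaussian $\beta$-ensemble of size $n$ is the law of $\lambda_1>\dots>\lambda_n$ with density proportional to $\exp(-\frac\beta2\sum\lambda_i^2)\prod_{i<j}(\lambda_i-\lambda_j)^\beta$. Throughout we set
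\[
b=\sqrt{\beta/2},\qquad x_i=\sqrt b\,\lambda_i,\qquad N(t)=\#\{i:x_i>t\}.
\]
The density of $x_1>\dots>x_n$ is proportional to
\begin{equation}\label{W}
W_b(x)=\prod_{i<j}(x_i-x_j)_+^{2b^2}\,\exp\Bigl(-b\sum_i x_i^2\Bigr).
\end{equation}
Primed symbols $\beta',b',n',x_i',N'$ refer to a second ensemble. The GUE is the case $b=1$. At size $m$ it is the determinantal process with kernel $K_m(x,y)=\sum_{j<m}\varphi_j(x)\varphi_j(y)$, where the $\varphi_j$ are the orthonormal Hermite functions.

In several asymptotic regimes, $\beta$ is known to disappear at leading order once each eigenvalue is given mass $b$. This happens for fluctuations of smooth linear statistics \cite{Joh} and of the counting function \cite{BMP}, and for large deviations on the global scale \cite{BAG} and in the bulk scaling limit \cite{HV}. The closest finite $n$ result is the following. Its case $q=2$ is the relation between the GOE and the GSE in \cite{FR}.

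\begin{thm}[Forrester \cite{For}]\label{forrester}
Let $q$ be a positive integer, $\beta=2/q$, $\beta'=2q$ and $n=q(n'+1)-1$. Then $(x_q,x_{2q},\dots,x_{n'q})$ has the law of $(x'_1,\dots,x'_{n'})$.
\end{thm}

For these pairs one may take $N'=\lfloor N/q\rfloor$, so that $|bN-b'N'|\le b'$. They satisfy $\beta\beta'=4$, so Theorem \ref{forrester} relates no other ensemble to the GUE.

For general pairs $\beta,\beta'$, Pedreira \cite{Ped} proved stochastic comparisons of the Tracy--Widom laws. Baslingker \cite{Bas1} obtained finite $n$ comparisons for the largest eigenvalue and raised the question of the $k$th largest. He later compared sums of the top $k$ eigenvalues \cite{Bas2}.

\subsection{Statement of our results}

Fix $B\ge1$. All parameters $b,b'$ lie in $[1/B,B]$, and $C$ denotes a constant that depends only on $B$ and may change from line to line. Our main result is that, at finitely many levels, a bounded coupling exists for every pair $\beta,\beta'$.

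\begin{thm}\label{main}
For all $n,n',r\ge1$ and all $t_1,\dots,t_r\in\bR$ there is a coupling of the two ensembles, depending on $t_1,\dots,t_r$, such that almost surely
\[
\max_{1\le j\le r}\,\bigl|bN(t_j)-b'N'(t_j)\bigr|\le |bn-b'n'|+C\,r^3\log(2r).
\]
\end{thm}

There is no exceptional event, so the theorem compares probabilities however small they are. The counts themselves fluctuate on the scale $\sqrt{\log n}$ in the bulk. For single eigenvalues we can also compare densities.

\begin{thm}\label{order}
Let $1\le k\le n$ and $1\le k'\le n'$. If
\[
bk-b'k'\ge (bn-b'n')_++C,
\]
then the density of $x_k$ divided by the density of $x'_{k'}$ is nonincreasing on $\bR$. In particular $x_k$ is stochastically smaller than $x'_{k'}$. Conversely, if $x_k$ is stochastically smaller than $x'_{k'}$, then
\[
bk-b'k'\ge(bn-b'n')_+-|b-b'|.
\]
\end{thm}

Choosing $\beta'=2$ gives the reduction to the GUE. Write $F^{(k)}_{n,\beta}(t)=\bP(\lambda_k\le t)$, with the value $0$ for $k\le0$ and $1$ for $k>n$.

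\begin{thm}\label{gue}
Let $m=\lceil bn\rceil$. The following hold for all $n\ge1$.
\begin{enumerate}
\item[(a)] For all $k$ and $t$,
\[
F_{m,2}^{(\lfloor bk-C\rfloor)}(\sqrt b\,t)\le F^{(k)}_{n,\beta}(t)\le F_{m,2}^{(\lceil bk+C\rceil)}(\sqrt b\,t).
\]
\item[(b)] If $f=\sum_{j=1}^r s_j\mathbf 1_{(t_j,\infty)}$ with arbitrary real $s_j,t_j$, then
\[
\Bigl|\log\bE\, e^{\,b\sum_i f(x_i)}-\log\det\bigl(I+(e^f-1)K_m\bigr)\Bigr|\le Cr^3\log(2r)\sum_j|s_j|.
\]
\item[(c)] Let $t\in\bR$, let $K$ be the restriction of $K_m$ to $L^2(t,\infty)$, and put $\sigma^2=\tr(K-K^2)$ and $X=bN(t)-\tr K$. Then $|\bE X|\le C$ and $|\sqrt{\Var X}-\sigma|\le C$. With $\Phi$ the standard normal distribution function, and for all $h>0$,
\[
\sup_u|\bP(X\le\sigma u)-\Phi(u)|\le\frac C\sigma,\qquad
\bP(|X|\ge h+C)\le2\exp\Bigl(-\frac{h^2}{2\sigma^2+2h/3}\Bigr).
\]
\end{enumerate}
\end{thm}

A Berry--Esseen bound for the circular $\beta$-ensemble was proved by a different method in \cite{FTW}.

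Since the constants do not depend on $n$, the coupling passes to the local limits. Let $\mathcal A_\beta$ be the Airy$_\beta$ process of \cite{RRV}, oriented so that it has a largest point, with its points multiplied by $b^{2/3}$. Let $\mathcal S_\beta$ be the Sine$_\beta$ process of \cite{VV} with its points multiplied by $b$.

\begin{thm}\label{limits}
For any $r$ half-lines $I_j=(s_j,\infty)$ there is a coupling such that almost surely $\max_j|b\mathcal A_\beta(I_j)-\mathcal A_2(I_j)|\le Cr^3\log(2r)$. For any $r$ bounded intervals $I_j$ the same holds for $\mathcal S_\beta$ and $\mathcal S_2$.
\end{thm}

In \S2 we condition on finitely many counts and on the position of one eigenvalue. The mean Stieltjes transform then satisfies an approximate Riccati equation with a rational right side, whose residues are logarithmic derivatives of the probability density of the conditioning. In \S3 we show that this right side determines the masses up to a bounded error, whatever $\beta$ is. In \S4 a degree argument matches the residues of two ensembles, and the theorems follow. In \S5 we discuss what remains open.

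Loop equations were brought to this setting by Johansson \cite{Joh}. The idea of extracting an optimal local law from higher loop equations is due to Bourgade, Mody and Pain \cite{BMP}, and Lemma \ref{loop} is a second moment version of it under conditioning. Log-concavity of ordered eigenvalues is studied in \cite{BK}.

\section{Derivation of a Riccati Inequality}

We use two classical facts.

\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{Pre}.
\item If two probability densities on $\bR^d$ satisfy
\begin{equation}\label{holley}
f(x)g(y)\le f(x\wedge y)\,g(x\vee y)\qquad\text{for all }x,y,
\end{equation}
then they can be coupled so that the $f$-sample is coordinatewise at most the $g$-sample \cite{Preston,KR}.
\end{itemize}

Fix $t=(t_1>\dots>t_r)$ and $p\in\{1,\dots,r\}$, and put $t_0=+\infty$, $t_{r+1}=-\infty$. A \emph{profile} is a nondecreasing vector $\bk=(k_0,\dots,k_{r+1})$. For an integer profile, consider the configurations with one particle pinned at $t_p$ and with $k_{j+1}-k_j$ free particles in the cell $(t_{j+1},t_j)$, for $0\le j\le r$. There are $n=k_{r+1}-k_0+1$ particles in all.

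Let $Z_{b,\bk}(t)$ be the integral of $W_b$ over the free particles, and let $\bP_{b,\bk}$ be the corresponding probability measure. Define
\[
A_j(b,\bk)=\partial_{t_j}\log Z_{b,\bk}(t),\qquad 1\le j\le r.
\]
These objects are unchanged when an integer is added to every entry of $\bk$. The free particles and the $t_j$ range jointly over a convex set, on which $W_b$ is log-concave. Hence $Z_{b,\bk}$ is log-concave in $t$.

Label the particles $k_0+1,\dots,k_{r+1}+1$ in decreasing order of position, so that the pinned particle has label $k_p+1$. Put $x_i=+\infty$ for smaller labels and $x_i=-\infty$ for larger ones. Sums over particles, and the count $N(s)$, involve only the finite ones.

\begin{lem}\label{mono}
If $\bk\le\tilde\bk$ are integer profiles, then samples $x$ of $\bP_{b,\bk}$ and $\tilde x$ of $\bP_{b,\tilde\bk}$ can be coupled so that $x_i\le\tilde x_i$ for every $i$. Equivalently, $k_0+N(s)\le\tilde k_0+\tilde N(s)$ for all $s$.
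\end{lem}

\begin{proof}
Replace the pin by an extra cell $(t_p,t_p+\epsilon)$ containing exactly one particle. The resulting laws converge weakly to the pinned ones as $\epsilon\to0$, so it suffices to treat them. Each factor of \eqref{W} satisfies $f(x)f(y)\le f(x\wedge y)f(x\vee y)$, and so does the indicator of a product of cells. We pass from $\bk$ to $\tilde\bk$ in three stages.

First raise $k_{r+1}$ one unit at a time. Each step brings a particle from $-\infty$ into the lowest cell. It multiplies the density of the other particles by the nondecreasing function $\int_{-\infty}^{t_r}\prod_i(x_i-u)_+^{2b^2}e^{-bu^2}du$, so \eqref{holley} applies.

Next raise $k_1,\dots,k_r$. Every particle keeps its cell or is assigned a higher one, and \eqref{holley} applies again.

Finally raise $k_0$ one unit at a time. This sends the top particle to $+\infty$, and is the first stage reflected and run backwards.
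\end{proof}

For $\eta=\im z>0$ put
\[
Y(z)=z+b\sum_i\frac1{x_i-z},\qquad \chi=\frac1b-b.
\]
Then $\im Y=\eta\,(1+b\sum_i|x_i-z|^{-2})$, and so
\begin{equation}\label{pick}
|Y'(z)|\le \im Y(z)/\eta .
\end{equation}

\begin{lem}\label{loop}
Under $\bP_{b,\bk}$, for an integer profile $\bk$,
\begin{gather}
\bE\bigl[Y^2+\chi Y'\bigr]=z^2-2bn+\chi+\sum_{j=1}^r\frac{A_j}{z-t_j}+\frac1{(z-t_p)^2},\label{first}\\
\bE|Y-\bE Y|^2\le C\eta^{-2},\label{var}\\
A_p=-2bt_p+2b^2\,\bE\sum_{i\ \mathrm{free}}\frac1{t_p-x_i}.\label{force}
\end{gather}
\end{lem}

\begin{proof}
Let $v$ be a smooth real function with $v$ and $v'$ bounded, and write $v_i=v(x_i)$, $v_i'=v'(x_i)$. For small $\epsilon$ the change of variables $x\mapsto x+\epsilon v(x)$ gives
\begin{equation}\label{cov}
\bigl(1+\epsilon v'(t_p)\bigr)\,Z\bigl(t+\epsilon v(t)\bigr)=Z(t)\,\bE e^{S_\epsilon},
\end{equation}
where, with sums over all particles including the pinned one,
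\[
S_\epsilon=2b^2\sum_{i<j}\log\Bigl(1+\epsilon\frac{v_i-v_j}{x_i-x_j}\Bigr)-b\sum_i(2\epsilon x_iv_i+\epsilon^2v_i^2)+\sum_i\log(1+\epsilon v_i').
\]
This expression and its $\epsilon$-derivatives grow at most linearly in $x$, so we may differentiate under the expectation. Taking for $v$ linear combinations of bump functions at the $t_j$ shows that $Z$ is smooth in $t$ and that $A_j$ is continuous in $b$. The first derivative of \eqref{cov} is
\begin{equation}\label{Lv}
v'(t_p)+\sum_jA_jv(t_j)=\bE L_v,\qquad
L_v=2b^2\sum_{i<j}\frac{v_i-v_j}{x_i-x_j}-2b\sum_ix_iv_i+\sum_iv_i'.
\end{equation}
The logarithm of the left side of \eqref{cov} is concave in $\epsilon$. Its second derivative therefore gives
\begin{equation}\label{second}
\Var L_v\le\bE\Bigl[2b^2\sum_{i<j}\Bigl(\frac{v_i-v_j}{x_i-x_j}\Bigr)^2+2b\sum_iv_i^2+\sum_i(v_i')^2\Bigr].
\end{equation}

To prove \eqref{force}, take $v$ compactly supported, equal to $1$ near $t_p$ and to $0$ near the other $t_j$. We have $L_v=\sum_i(v_i\partial_i\log W_b+v_i')$. Each term is integrable because $b>0$. The terms of the free particles have mean zero by integration by parts, since $W_b$ vanishes at collisions and $v$ vanishes at the other $t_j$. The term of the pinned particle gives \eqref{force}.

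Now take $v(x)=1/(z-x)$, treating real and imaginary parts separately. Then $(v_i-v_j)/(x_i-x_j)=v_iv_j$, $v'=v^2$ and $xv=zv-1$. Hence
\[
L_v=Y^2+\chi(Y'-1)-z^2+2bn,
\]
and \eqref{Lv} becomes \eqref{first}. With $Q=\sum_i|v_i|^2$, the two instances of \eqref{second} add up to
\[
\bE|L_v-\bE L_v|^2\le\bE[b^2Q^2+2bQ+Q^2]\le(1+b^{-2})\,\eta^{-2}\,\bE(\im Y)^2 .
\]
Write $\|\cdot\|$ for the $L^2$ norm and $h=\|\im Y\|$. By \eqref{pick},
\begin{equation}\label{square}
\|Y^2-\bE Y^2\|\le c_0h/\eta,\qquad c_0=\sqrt{1+b^{-2}}+|\chi|.
\end{equation}

Let $\omega^2=\bE Y^2$ with $\im\omega\ge0$. Since $|Y\pm\omega|\ge|\im Y\pm\im\omega|$, \eqref{square} gives $h^2-(\im\omega)^2\le c_0h/\eta$. Suppose first that $\eta h\ge2c_0$. Then $\im\omega\ge h/2$, and
\[
\|Y-\bE Y\|\le\|Y-\omega\|\le\frac{\|Y^2-\omega^2\|}{\im\omega}\le\frac{2c_0}\eta .
\]
If $\eta h<2c_0$, move $z$ vertically upwards to the first point $z_1$, of height $\eta_1$, where $\eta h=2c_0$. It exists because $h\ge\eta$. By \eqref{pick}, $\|Y'\|\le2c_0s^{-2}$ at each intermediate height $s$. So $\|Y(z)-Y(z_1)\|\le2c_0(\eta^{-1}-\eta_1^{-1})$. Together with the bound at $z_1$ this again gives $\|Y(z)-\bE Y(z)\|\le2c_0/\eta$.
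\end{proof}

We shall need to vary the profile continuously. For a real profile $\bk$ define
\[
\bP_{b,\bk}=\int_0^1\bP_{b,\lfloor\bk+\xi\rfloor}\,d\xi,\qquad
A_j(b,\bk)=\int_0^1A_j(b,\lfloor\bk+\xi\rfloor)\,d\xi,
\]
where the same $\xi$ is added to every entry. Then $A_j$ is continuous in $(b,\bk)$. The integrands have period one in $\xi$, so adding a real constant to every entry of $\bk$ changes nothing. The mean number of particles in the cell $(t_{j+1},t_j)$ is $k_{j+1}-k_j$.

\begin{lem}\label{real}
Let $\bk,\tilde\bk$ be real profiles.
\begin{enumerate}
\item[(a)] If $k_j-k_p\le\tilde k_j-\tilde k_p$ for $0\le j\le r+1$, then $A_p(b,\bk)\le A_p(b,\tilde\bk)$.
\item[(b)] Put $y=\bE_{b,\bk}Y$ and $U=b(k_{r+1}-k_0+1)-\chi/2$. Then in the upper half-plane
\begin{equation}\label{riccati}
|y^2+\chi y'-T|\le C\eta^{-2},\qquad T(z)=z^2-2U+\sum_{j=1}^r\frac{A_j(b,\bk)}{z-t_j}.
\end{equation}
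\end{enumerate}
\end{lem}

\begin{proof}
(a) We may assume $k_p=\tilde k_p=0$ and then, fixing $\xi$, that the profiles are integer. In the coupling of Lemma \ref{mono} the pinned particles have the same label. So $x_i\le\tilde x_i$ lie on the same side of $t_p$ for every other label. The function $1/(t_p-x)$, with value $0$ at $\pm\infty$, increases on each side. Now use \eqref{force}.

(b) Let $y_\xi$ be the mean of $Y$ for the profile $\lfloor\bk+\xi\rfloor$. For $0\le\xi\le\xi'<1$ we have $\lfloor\bk+\xi\rfloor\le\lfloor\bk+\xi'\rfloor\le\lfloor\bk+\xi\rfloor+1$. By Lemma \ref{mono}, the two means of $N(s)$ differ by at most $1$ for every $s$. Since $Y(z)=z-b\int N(s)(s-z)^{-2}ds$, it follows that $|y_\xi-y_{\xi'}|\le\pi b/\eta$. Thus \eqref{var} holds for the mixture too, and $|\bE Y^2-y^2|\le C\eta^{-2}$. Average \eqref{first} over $\xi$, and absorb $(z-t_p)^{-2}$ in the error.
\end{proof}

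\section{Recovering the Counts from the Riccati Inequality}

This section is deterministic. Note that $\chi_1$ and $\chi_2$ below need not be equal.

\begin{prop}\label{key}
For $l=1,2$ let $\mu_l$ be a finite positive measure on $\bR$, let
\[
y_l(z)=z+\int\frac{\mu_l(dx)}{x-z},
\]
and let $\chi_l\in[-M,M]$. Let $T\not\equiv0$ be a rational function with at most $\nu$ zeros and poles in $\mathbb C$ altogether, counted with multiplicity, where $\nu\ge1$. Suppose that
\[
|y_l^2+\chi_ly_l'-T|\le M\eta^{-2}\qquad(l=1,2)
\]
throughout the upper half-plane. Then for every $s\in\bR$,
\[
\Bigl|\int\sgn(x-s)\,(\mu_1-\mu_2)(dx)\Bigr|\le C_M\,\nu\log(2\nu),
\]
where $C_M$ depends only on $M$.
\end{prop}

\begin{proof}
In this proof constants depend only on $M$. Write $z=s+i\eta$ and $\delta=y_1-y_2$. The functions
\[
J_l(\eta)=\eta\im y_l=\eta^2+\int\frac{\eta^2}{|x-z|^2}\,\mu_l(dx)
\]
increase to infinity, and $|y_l'|\le J_l/\eta^2$. For $I\subset(0,\infty)$ put $D(I)=\int_I\re\delta\,d\eta$. By Fubini's theorem,
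\[
D\bigl((0,\infty)\bigr)=\frac\pi2\int\sgn(x-s)\,(\mu_1-\mu_2)(dx).
\]
We prove three estimates, and then cut $(0,\infty)$ into pieces on each of which one of them is effective.

\emph{Step 1: a pointwise bound.} We have $|y_1^2-y_2^2|\le M(J_1+J_2+2)/\eta^2$ and $|y_1+y_2|\ge(J_1+J_2)/\eta$. Hence $|\delta|\le3M/\eta$ wherever $J_1+J_2\ge1$. At lower heights $|\delta'|\le\eta^{-2}$, and we integrate downwards. Thus
\begin{equation}\label{b0}
|\delta|\le C/\eta,\qquad|\delta'|\le C/\eta^2.
\end{equation}
The second bound follows from the first, which holds for every $s$, by Cauchy's estimate.

\emph{Step 2: where $y_1$ is large.} Subtract the two hypotheses, and use \eqref{b0} and $y_1^2-y_2^2=2y_1\delta-\delta^2$. This gives
\[
2y_1\delta+(\chi_1-\chi_2)y_1'=O(\eta^{-2}).
\]
Now $\re(y_1'/y_1)=\frac d{d\eta}\arg y_1$ and $0<\arg y_1<\pi$. So for every interval $I$, with $g=\eta y_1$,
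\begin{equation}\label{b1}
|D(I)|\le C+C\int_I\frac{d\eta}{\eta\,|g|}.
\end{equation}

\emph{Step 3: where there is little mass.} We claim that for $I=[\eta_1,\eta_2]$,
\begin{equation}\label{b2}
|D(I)|\le C+6\bigl(J_1(\eta_2)-J_1(\eta_1)\bigr).
\end{equation}
For $x>s$ let $f(\eta)=\re\frac1{x-z}$, $\alpha_l=\arctan\frac{\eta_l}{x-s}$ and $\alpha=\alpha_2-\alpha_1$. Then
\[
\int_If\,d\eta=\alpha,\qquad \eta_lf(\eta_l)=\sin\alpha_l\cos\alpha_l,\qquad
\frac{\eta_2-\eta_1}{\eta_2+\eta_1}=\frac{\sin\alpha}{\sin(\alpha_1+\alpha_2)}.
\]
Therefore
\[
\int_If\,d\eta-\frac{\eta_2-\eta_1}{\eta_2+\eta_1}\bigl(\eta_1f(\eta_1)+\eta_2f(\eta_2)\bigr)=\alpha-\sin\alpha\cos\alpha .
\]
The right side is nonnegative and at most
\[
\tfrac23\alpha^3\le3\sin^2\alpha\le3\sin\alpha\,\sin(\alpha_1+\alpha_2)=3(\sin^2\alpha_2-\sin^2\alpha_1).
\]
This is three times the increment of $\eta^2/|x-z|^2$ over $I$. For $x<s$ only the sign changes, and for $x=s$ we have $f=0$. Integrating against $\mu_1-\mu_2$ gives
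\[
|D(I)|\le\sum_{l=1,2}\eta_l|\delta(s+i\eta_l)|+3\sum_{l=1,2}\bigl(J_l(\eta_2)-J_l(\eta_1)\bigr).
\]
By \eqref{b0}, $\eta|\delta|$ and $|J_1-J_2|$ are bounded, and \eqref{b2} follows. It extends to $\eta_1=0$ by taking a limit.

\emph{Step 4: the decomposition.} Put $\Psi=\eta^2T(z)$. The hypothesis gives $|g^2-\Psi|\le M(|g|+1)$. One of the two factors $g\pm\sqrt\Psi$ has modulus at least $|g|$, so $\min_\pm|g\pm\sqrt\Psi|\le C$. Consequently
\begin{equation}\label{approx}
|g|=|\Psi|^{1/2}+O(1),\qquad J_1=|\im\sqrt\Psi|+O(1).
\end{equation}

Let $\mathcal D$ consist of $0$, $\infty$ and the distances from $s$ to the zeros and poles of $T$, and let $R=20\nu$. Remove from $(0,\infty)$ the intervals $[a/R,Ra]$ with $a\in\mathcal D\setminus\{0,\infty\}$. By \eqref{b0} they contribute at most $C\nu\log R$ to $D$. What remains is at most $\nu+1$ intervals $I=(Ra,a'/R)$, where $a<a'$ are consecutive in $\mathcal D$. It suffices to show $|D(I)|\le C$ for each of them.

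On $I$ put $\rho=\max(a/\eta,\eta/a')\le1/R$. Each linear factor $z-\zeta$ in the numerator or denominator of $T$ equals either $i\eta$ or $s-\zeta$, up to a relative error at most $\rho$. So for some $\gamma\in\mathbb C\setminus\{0\}$ and some integer $d$, both depending on $I$,
\[
\sqrt\Psi=\pm\gamma\,\eta^{d/2}(1+\varepsilon),\qquad|\varepsilon|\le2\nu\rho\le\tfrac1{10}.
\]
By \eqref{approx} there is a constant $C_1\ge1$ such that $|g|\ge\frac12|\gamma|\eta^{d/2}$ wherever $|\gamma|\eta^{d/2}\ge C_1$. On the subinterval where $|\gamma|\eta^{d/2}<C_1$, the function $J_1$ is bounded by a constant, and \eqref{b2} applies. If $d\ne0$, the integral in \eqref{b1} over the complementary subinterval is at most $4/C_1$, and we are done.

There remains the case $d=0$, $|\gamma|\ge C_1$. On the possibly empty interval $I'=\bigl(|\gamma|Ra,\ a'/(|\gamma|R)\bigr)$ we have $|\gamma\varepsilon|\le1$. There $J_1=|\im\gamma|+O(1)$, so \eqref{b2} gives $|D(I')|\le C$. The set $I\setminus I'$ consists of at most two intervals, on which
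\[
\int_{I\setminus I'}\frac{d\eta}{\eta|g|}\le\frac{4\log|\gamma|}{|\gamma|}\le4 .
\]
An application of \eqref{b1} finishes the proof.
\end{proof}

\section{Finite $n$ Comparison of Two Ensembles}

We keep the notation of \S2. The first step is to reproduce at the parameter $b'$ all the residues $A_j$ that occur at the parameter $b$.

\begin{lem}\label{match}
There is a number $\ell\le Cr\log(2r)$, depending only on $B$ and $r$, with the following property. Let $0=u_0<u_1<\dots<u_{r+1}$ have consecutive differences at least $3\ell$. Then for all $t,p,b,b'$ there are real profiles $\kappa,\kappa'$ with
\[
|b\kappa_j-u_j|\le\ell,\quad|b'\kappa'_j-u_j|\le\ell\qquad(0\le j\le r+1)
\]
and $A_j(b,\kappa)=A_j(b',\kappa')$ for $1\le j\le r$.
\end{lem}

\begin{proof}
Let $\ell\ge2B$ and $U=u_{r+1}$. For $c\in[1/B,B]$ and $w\in[-\ell,\ell]^r$ put
\[
\kappa(c,w)=\frac1c\Bigl(0,\ u_1+w_1,\ \dots,\ u_r+w_r,\ U+\frac1{2c}-\frac{3c}2\Bigr).
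\]
This is a profile, and $|c\,\kappa_j(c,w)-u_j|\le\ell$ for all $j$. Let $\mathbf A(c,w)\in\bR^r$ be the vector of the $A_j(c,\kappa(c,w))$. It is continuous in $(c,w)$.

The last entry of the profile was chosen so that the constant in Lemma \ref{real}(b) equals $U$ for every $c$. The measure $\mu=c\,\bE\sum_i\delta_{x_i}$ belonging to $(c,w)$ satisfies
\[
\int\sgn(x-t_j)\,\mu(dx)=2(u_j+w_j)-U+O(B).
\]
If $\mathbf A(c,w)=\mathbf A(\tilde c,\tilde w)$, the two functions $T$ in \eqref{riccati} coincide. They have at most $2r+2$ zeros and poles. Proposition \ref{key} with $s=t_j$ then gives $\|w-\tilde w\|_\infty\le Cr\log(2r)$, with $C$ independent of $\ell$. Choose $\ell$ larger than this bound. Then
\begin{equation}\label{sep}
\mathbf A(c,w)\ne\mathbf A(\tilde c,\tilde w)\qquad\text{whenever }\|w-\tilde w\|_\infty=\ell .
\end{equation}

Consider the map $w\mapsto\mathbf A(b',w)-\mathbf A(b,0)$ on the cube $[-\ell,\ell]^r$. Deform it first through the maps $\mathbf A(b',w)-\mathbf A(c,0)$, with $c$ moving from $b$ to $b'$, and then through
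\[
\mathbf A\bigl(b',(1-\tau)w\bigr)-\mathbf A(b',-\tau w),\qquad0\le\tau\le\tfrac12 .
\]
By \eqref{sep}, none of these maps vanishes on the boundary of the cube. The last one is odd. By Borsuk's theorem \cite[\S4]{Dei}, a continuous odd map of the cube with no zero on the boundary has odd degree at $0$. So the original map has nonzero degree and vanishes at some $w$. Take $\kappa=\kappa(b,0)$ and $\kappa'=\kappa(b',w)$.
\end{proof}

We return to the original ensembles, with particles labelled from $1$. Put
\[
\Gamma_r=3\ell(r+1)+B\le Cr^2\log(2r).
\]

\begin{prop}\label{compare}
Fix the levels $t_j$, $j\ne p$. Condition the two ensembles on possible values $N(t_j)=n_j$ and $N'(t_j)=n_j'$ for $j\ne p$, where $n_0=n_0'=0$, $n_{r+1}=n$ and $n'_{r+1}=n'$. Let $n_{p-1}<i\le n_{p+1}$ and $n'_{p-1}<i'\le n'_{p+1}$, and suppose that
\begin{equation}\label{hyp}
bi-b'i'\ge bn_j-b'n_j'+\Gamma_r\qquad\text{for all }j\in\{0,\dots,r+1\}\setminus\{p\}.
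\end{equation}
Then the conditional density of $x_i$ divided by that of $x'_{i'}$ is nonincreasing on $(t_{p+1},t_{p-1})$.
\end{prop}

\begin{proof}
The conditional density of $x_i$ at $t_p$ is proportional to $Z_{b,\bk}(t)$, where $k_j=n_j$ for $j<p$, $k_p=i-1$ and $k_j=n_j-1$ for $j>p$. Define $\bk'$ in the same way. We must show that $A_p(b,\bk)\le A_p(b',\bk')$ for every $t_p$.

Put $d_j=b(k_j-k_p)$ and $d'_j=b'(k'_j-k'_p)$. By \eqref{hyp}, $d_j+3\ell(r+1)\le d_j'$ for $j\ne p$. Define
\[
h_j=d_j+3\ell(j-p)\quad(j\ge p),\qquad h_j=d'_j-3\ell(p-j)\quad(j\le p).
\]
Then $h_p=0$, consecutive differences are at least $3\ell$, and $d_j+3\ell\le h_j\le d'_j-3\ell$ for $j\ne p$. Apply Lemma \ref{match} to $u_j=h_j-h_0$. The resulting profiles satisfy, for $j\ne p$,
\[
b(\kappa_j-\kappa_p)\ge h_j-2\ell\ge d_j,\qquad b'(\kappa'_j-\kappa'_p)\le h_j+2\ell\le d'_j .
\]
By Lemma \ref{real}(a),
\[
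A_p(b,\bk)\le A_p(b,\kappa)=A_p(b',\kappa')\le A_p(b',\bk').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that the levels are distinct. Put $\Delta_0=|bn-b'n'|$ and $\Delta_r=\Delta_{r-1}+\Gamma_r+B$, so that $\Delta_r\le\Delta_0+Cr^3\log(2r)$. We show by induction on $r$ that the counts at any $r$ levels can be coupled with $|bN-b'N'|\le\Delta_r$ at each level. A coupling of the counts extends to the ensembles by sampling from the conditional laws.

Order the levels, choose $p$, and couple the counts at the levels other than $t_p$ with error at most $\Delta_{r-1}$. Condition on their values $n_j,n_j'$. We have $|bn_j-b'n_j'|\le\Delta_{r-1}$ for all $j\ne p$, including $j=0$ and $j=r+1$. We claim that the conditional laws satisfy
\begin{equation}\label{tails}
\bP\bigl(N(t_p)\ge i\bigr)\le\bP\bigl(N'(t_p)\ge i'\bigr)
\end{equation}
for all integers $i,i'$ with $bi-b'i'\ge\Delta_{r-1}+\Gamma_r$.

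This is trivial if $i>n_{p+1}$ or $i'\le n'_{p-1}$. Otherwise
\[
bi>b'n'_{p-1}+\Delta_{r-1}\ge bn_{p-1},\qquad b'i'\le bn_{p+1}-\Delta_{r-1}\le b'n'_{p+1},
\]
so Proposition \ref{compare} applies. A nonincreasing ratio of densities implies stochastic order. Hence $\bP(x_i>t_p)\le\bP(x'_{i'}>t_p)$, which is \eqref{tails}.

Now generate $N(t_p)$ and $N'(t_p)$ from their conditional quantile functions, using one uniform variable. For pairs $i,i'$ as in \eqref{tails}, $N(t_p)\ge i$ then forces $N'(t_p)\ge i'$. So $i=N(t_p)$, $i'=N'(t_p)+1$ cannot be such a pair, and
\[
bN(t_p)-b'N'(t_p)<\Delta_{r-1}+\Gamma_r+b'\le\Delta_r .
\]
Exchanging the two ensembles gives the opposite bound for the same coupling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
The first assertion is Proposition \ref{compare} with $r=p=1$. For the converse, keep $n$ fixed and let $t\to+\infty$. Then
\[
\log\bP(x_k>t)\sim-bk\,t^2,\qquad\log\bP(x_k<-t)\sim-b(n+1-k)\,t^2 .
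\]
The upper bounds hold because the product in \eqref{W} is $O(e^{\epsilon\sum x_i^2})$ for every $\epsilon>0$. The lower bounds follow by placing the particles in separated unit intervals near $\pm t$ and near $0$. Stochastic order therefore requires $bk\ge b'k'$ and $b(n+1-k)\le b'(n'+1-k')$, and these imply the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gue}]
Apply Theorem \ref{main} with $b'=1$ and $n'=m$, so that $|bn-m|<1$. Part (a) follows from $F^{(k)}_{n,\beta}(t)=\bP(N(\sqrt b\,t)<k)$. For (b), note that $\sum_if(x_i)=\sum_js_jN(t_j)$ and that the determinant equals $\bE\exp\sum_js_jN'(t_j)$. For (c), $N'(t)$ has the law of a sum of independent Bernoulli variables whose parameters are the eigenvalues of $K$ \cite{HKPV}. Its mean is $\tr K$ and its variance is $\sigma^2$. Apply the Berry--Esseen and Bernstein inequalities to it, and use $|bN(t)-N'(t)|\le C$.
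\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
Let $n\to\infty$ with $m=\lceil bn\rceil$. By \cite[Theorem 1.1]{RRV}, the variables $\sqrt2\,n^{1/6}(\lambda_k-\sqrt{2n})$, $k\ge1$, converge in finite-dimensional distribution to the Airy$_\beta$ points. So the variables $\sqrt2\,m^{1/6}(x_k-\sqrt{2m})$ converge to the points of $\mathcal A_\beta$. Apply Theorem \ref{main} to our ensemble and the GUE of size $m$, at the levels
\[
t_j=\sqrt{2m}+2^{-1/2}m^{-1/6}s_j .
\]
If the $s_j$ avoid the countably many atoms of the laws of the limiting points, both count vectors converge in law. Any subsequential limit of the couplings obeys the same bound. For general $s_j$, approximate from the right and take a further limit.

By \cite[Theorem 1]{VV}, the point process $\{2\sqrt{2n}\,\lambda_i\}$ converges to the translation invariant process Sine$_\beta$. So $\{2\sqrt{2m}\,x_i\}$ converges to $\mathcal S_\beta$. Apply Theorem \ref{main} at the $2r$ rescaled endpoints, take differences of counts, and pass to the limit in the same way.
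\end{proof}

\section{Conclusion}

For eigenvalue counts at finitely many levels, the dependence on $\beta$ consists of the factor $\sqrt{\beta/2}$ and a bounded remainder. The reason is visible in \eqref{riccati}. There $\beta$ enters the main terms only through $\chi y'$, and this term changes a count by a multiple of the increment of $\arg y$, which is less than $\pi$ in absolute value.

The results have two limitations. First, a bounded remainder matters for the top few eigenvalues. For them the lower bound in Theorem \ref{gue}(a) is trivial, and we have not found the best constant in Theorem \ref{order}. Second, our bound grows with $r$, so we do not obtain one coupling with bounded error at all levels simultaneously. Theorem \ref{forrester} provides such a coupling for the pairs that it covers. We do not know whether one exists for every pair $\beta,\beta'$.

\begin{thebibliography}{99}

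\bibitem{Bas1} J.~Baslingker. Stochastic domination in beta ensembles. arXiv:2304.09236.

\bibitem{Bas2} J.~Baslingker. Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles. arXiv:2610.11239.

\bibitem{BK} J.~Baslingker and M.~Krishnapur. Log-concavity in one-dimensional Coulomb gases and related ensembles. Preprint, 2024.

\bibitem{BAG} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108 (1997).

\bibitem{Bor} F.~Bornemann. Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge. arXiv:2403.07628.

\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Commun. Math. Phys.} 390 (2022).

\bibitem{Choup} L.~N.~Choup. Finite $n$ largest eigenvalue probability distribution function of Gaussian ensembles. arXiv:1101.5219.

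\bibitem{Dei} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.

\bibitem{FTW} R.~Feng, G.~Tian and D.~Wei. The Berry--Esseen theorem for circular $\beta$-ensemble. \emph{Ann. Appl. Probab.} 33 (2023).

\bibitem{For} P.~J.~Forrester. A random matrix decimation procedure relating $\beta=2/(r+1)$ to $\beta=2(r+1)$. \emph{Commun. Math. Phys.} 285 (2009).

\bibitem{FR} P.~J.~Forrester and E.~M.~Rains. Inter-relationships between orthogonal, unitary and symplectic matrix ensembles. In \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40, 2001.

\bibitem{HV} D.~Holcomb and B.~Valk\'o. Large deviations for the Sine$_\beta$ and Sch$_\tau$ processes. \emph{Probab. Theory Related Fields} 163 (2015).

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surveys} 3 (2006).

\bibitem{Joh} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998).

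\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10 (1980).

\bibitem{Ped} V.~Pedreira. Stochastic comparisons of Tracy--Widom $\beta$ distributions. arXiv:2209.09386.

\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).

\bibitem{Preston} C.~J.~Preston. A generalization of the FKG inequalities. \emph{Commun. Math. Phys.} 36 (1974).

\bibitem{RRV} J.~Ram\'irez, B.~Rider and B.~Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24 (2011).

\bibitem{TW} C.~A.~Tracy and H.~Widom. On orthogonal and symplectic matrix ensembles. \emph{Commun. Math. Phys.} 177 (1996).

\bibitem{VV} B.~Valk\'o and B.~Vir\'ag. Continuum limits of random matrices and the Brownian carousel. \emph{Invent. Math.} 177 (2009).

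\end{thebibliography}
\end{document}
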